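# Covert Queueing with Chosen Job Sizes: From the Square-Root Law to Positive Capacity in the M/G/1 Queue

Claude

*Autonomous unpublished manuscript*

**Abstract.** Consider an $M/G/1$ queue that Bob runs on behalf of Willie, who audits it through the durations of $n$ busy periods. Bob adds an independent Poisson stream of his own jobs. When all service times have the same exponential law, it is known that he can hide only on the order of $\sqrt n$ jobs. We allow Willie any service law with finite mean and let Bob choose the law of his job sizes. Bob can then sometimes insert $\Theta(n)$ jobs without changing the distribution of the durations at all, although he never observes the queue. We characterize the covert capacity, in jobs per busy period, of every such queue. For service laws with finite variance, we give a necessary and sufficient condition for the square-root law and a variational formula for its constant. For $p\ge1$, the square-root law holds for every service law with a finite $p$-th moment if Willie's load exceeds $1/(p+1)$, and it fails for some such law at each smaller load. For a class of analytic power-law densities, a critical load separates $\Theta(n)$ from $\Theta(\sqrt n)$. For Pareto (Lomax) service times of index $1<\alpha\le3/2$, this load is exactly $1/(\alpha+1)$, and above it no insertion process independent of Willie's traffic, Poisson or not, can covertly obtain a linear amount of service.

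## I. Introduction

Consider a user, Willie, who pays for exclusive use of a server, and an operator, Bob, who would like to run other jobs on it unnoticed. Willie receives only a summary of each busy period. Whether that summary protects him is a question of *covert queueing*.

The benchmark for such questions is the square-root law of Bash *et al.* [1]: on the order of $\sqrt n$ bits can be hidden in $n$ uses of a Gaussian channel. Wang *et al.* [2] found the constant in this law. They also showed that a discrete channel can support a positive covert rate when its innocent output distribution is a mixture of the other output distributions.

Soltani *et al.* [3] proved square-root laws for packet insertion. Jiang *et al.* [4] studied a warden who sees his own arrivals and departures, and found that large inserted jobs can push the throughput below $\sqrt n$. They note that their adversary, unlike a transmitter who selects her power, has no control over her job sizes. Busy-period observations were introduced by Yardi and Bodas [5]. The work closest to ours is that of Sahithi, Yardi and Ravi [6], who consider two statistics:

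1. *Statistic-1:* the number $X_i$ of jobs in the $i$-th busy period;
2. *Statistic-2:* the length $Y_i$ of that busy period.

For an $M/M/1$ queue with Poisson insertions of the same service law, they prove the square-root law and find its constant for both statistics.

We ask whether busy-period observations enforce the square-root law in general. Willie has an arbitrary service law $G$ and load $\rho<1$. Bob's stream remains Poisson and independent of Willie's, but he chooses its job-size law. At bounded insertion rates, Statistic-1 always enforces the square-root law (Proposition 2). For Statistic-2 the answer depends on $G$ and $\rho$.

- Theorem 1 gives the covert capacity for every $G$. Whenever it is positive, it is attained with zero divergence. If $G$ has finite variance, the theorem also decides exactly when the square-root law holds and gives its constant.
- Theorem 2 shows that a finite $p$-th moment guarantees the square-root law for $\rho>1/(p+1)$, and that this threshold is sharp.
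- Theorem 3 proves a phase transition from $\Theta(n)$ to $\Theta(\sqrt n)$ for analytic power-law densities, including ones with any prescribed number of finite moments. For Pareto (Lomax) laws of index $1<\alpha\le 3/2$, it occurs at $\rho=1/(\alpha+1)$.
- Theorem 4 shows that, for $p>1$, the same moment condition rules out linear covert service for every insertion process independent of Willie's traffic.

Our main tool is Takács' busy-period formula [7], evaluated at a negative arrival rate. The composition property of busy periods goes back to Gaver's completion times [8]. Busy-period operators and the recovery of a service law from busy periods are studied in [9], [10]. The related evolution equation is Smoluchowski's equation with additive kernel, whose link with first-passage times appears in [11]. The new issue here is that Bob can add jobs but cannot remove any, so the inverted law must dominate Willie's traffic.

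Section II sets up the problem and Section III states the results. Section IV explains the threshold, and Section V concludes. The longer proofs are in the appendices.

## II. Preliminaries and Problem Formulation

### A. Preliminaries

*1) The M/G/1 queue.* As in [6], a *session* is a busy period. Take arrival rate $t$ and service law $F$ on $(0,\infty)$. The number of jobs $X$ and the duration $Y$ of a session satisfy [7]

$$\Pr(X=k,\ Y\in dy)=e^{-ty}\frac{(ty)^{k-1}}{k!}F^{*k}(dy),\qquad k\ge1. \tag{1}$$

Hence $Y$ has the law

$$\Phi_t(F)(dy)\triangleq\sum_{k\ge1}e^{-ty}\frac{(ty)^{k-1}}{k!}F^{*k}(dy), \tag{2}$$

which is defective if the queue is overloaded. We also use the branching identity

$$Y\overset{d}{=}R+\sum_{j=1}^{N}Y_j. \tag{3}$$

Here $R\sim F$, the variable $N$ is Poisson with mean $tR$ given $R$, and the $Y_j$ are independent copies of $Y$. For $s>0$, the transform $\mathbb E e^{-sY}$ is the unique root $x\in[0,1]$ of Kendall's equation $x=\hat F(s+t-tx)$, where a hat denotes a Laplace transform.

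Willie's jobs have arrival rate $\lambda$ and service times $S\sim G$, with $\mathbb ES=1/\mu$ and $\rho=\lambda/\mu\in(0,1)$. We write

$$P=\Phi_\lambda(G),\qquad m=\int y\,P(dy)=\frac1{\mu-\lambda}.$$

Unless stated otherwise, $X$ and $Y$ refer to this queue. Then $\mathbb EX=1+\lambda m=1/(1-\rho)$. For $p\ge1$, $\mathbb ES^p<\infty$ implies $\mathbb EY^p<\infty$ [12, Chs. 1 and 3].

For a measure $B$, define

$$(TB)(dy)\triangleq\sum_{j\ge0}e^{-\lambda y}\frac{(\lambda y)^j}{j!}(G^{*j}*B)(dy).$$

If $B$ is the point mass at $x$, then $(x/y)(TB)(dy)$ is the law of a busy period started by $x$ units of work [7]. That busy period has mean $x/(1-\rho)$ and variance $\lambda x\,\mathbb EY^2$. Therefore, for every $B\ge0$,

$$\int d(TB)=\frac{\int dB}{1-\rho},\qquad \int y\,d(TB)=\int\Big(\frac{x}{(1-\rho)^2}+\lambda\mathbb EY^2\Big)B(dx). \tag{4}$$

*2) Notation.* We write $\|\cdot\|$ for the total variation norm and $\|\cdot\|_L$ for that norm on $(0,L]$. For a function $f$, $fP$ is the measure $f(y)P(dy)$. Logarithms are natural, and the constant $C$ may change from line to line.

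### B. Problem formulation

The queue starts empty. Under $H_0$ it receives only Willie's jobs. Under $H_1$, Bob uses a *Poisson strategy* $(\varepsilon,B)$: he adds an independent Poisson stream of rate $\varepsilon$, with i.i.d. job sizes of law $B$ on $(0,\infty)$. The total load must stay below one. The result is an $M/G/1$ queue with arrival rate $\lambda+\varepsilon$ and service law

$$G'=\frac{\lambda G+\varepsilon B}{\lambda+\varepsilon}. \tag{5}$$

Willie knows $\lambda$, $G$ and the strategy. He observes only $U_1,\dots,U_n$, where $U\in\{X,Y\}$. The model of [6] is the case $B=G=\mathrm{Exp}(\mu)$.

**Definition 1.** Fix $\delta>0$. A sequence of strategies $(\varepsilon_n,B_n)$ is *$\delta$-covert for $U$* if

$$\limsup_{n\to\infty}\ nD_{\rm KL}\big(P^U_0\,\|\,P^U_{1,n}\big)\le\delta,$$

where $P_0^U$ and $P^U_{1,n}$ are the laws of $U_1$ under the two hypotheses. A strategy is *perfectly covert* if these laws coincide.

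Let $N_b(n)$ be the number of Bob's jobs in the first $n$ sessions. A sequence of strategies *achieves* $M(n)$ if $\Pr_1(N_b(n)\ge M(n))\to1$. We avoid the expectation of $N_b(n)$ because Bob could inflate it with enormous jobs that almost never occur. Define

$$C_Y=\sup\{c: cn\text{ is achieved}\},\qquad K_Y=\sup\{c: c\sqrt{n\delta}\text{ is achieved}\},$$

where both suprema range over sequences of Poisson strategies that are $\delta$-covert for $Y$. We call $C_Y$ the *covert capacity*. The *square-root law holds* if $0<K_Y<\infty$.

For a sequence of strategies, we write $\lambda_n=\lambda+\varepsilon_n$, denote the law (5) by $G_n$, and put $P_n=\Phi_{\lambda_n}(G_n)$.

## III. Main Results

On bounded intervals, the series (2) also converges for negative $t$ and signed $F$. We first record its properties.

**Lemma 1.** *For each $L$, the map $(t,F)\mapsto\Phi_t(F)$ is analytic in the norm $\|\cdot\|_L$ and Lipschitz on bounded sets. For every law $F$ with finite mean and all real $s,t$,*

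$$\Phi_s(\Phi_t(F))=\Phi_{s+t}(F). \tag{6}$$

*Proof.* See Appendix A.

Define the signed measures

$$\nu_\varepsilon\triangleq\frac{(\lambda+\varepsilon)\Phi_{-\varepsilon}(G)-\lambda G}{\varepsilon}\quad(\varepsilon>0),\qquad \nu_0\triangleq(1+\lambda y)G-\frac{\lambda y}{2}G^{*2}.$$

By (2), $\|\nu_\varepsilon-\nu_0\|_L\to0$ as $\varepsilon\to0$. The results for Statistic-2 are governed by the set

$$\mathcal E\triangleq\{\varepsilon\ge0:\ \nu_\varepsilon\text{ is a probability measure}\}.$$

The measure $\nu_0$ always has total mass one. Thus $0\in\mathcal E$ if and only if $\lambda\kappa\le1$, where

$$\kappa\triangleq\inf\Big\{k\ge0:\ \frac y2\,G^{*2}\le(y+k)G\Big\}\in[0,\infty].$$

The number of inserted jobs is related to the insertion rate through the increasing function

$$\Lambda(\varepsilon)\triangleq\frac{\varepsilon}{\lambda+\varepsilon}+\frac{\varepsilon}{\mu-\lambda}.$$

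**Proposition 1.**

*(i) For $\varepsilon>0$, the pair $(\varepsilon,B)$ is a perfectly covert strategy for $Y$ if and only if $\varepsilon\in\mathcal E$ and $B=\nu_\varepsilon$.*

*(ii) If $(\varepsilon_n,B_n)$ is $\delta$-covert for $Y$, then $(\varepsilon_n)$ is bounded and its positive limit points lie in $\mathcal E$. In particular, $\mathcal E\cup\{0\}$ is compact.*

*(iii) If such a sequence achieves $M(n)\to\infty$, then $M(n)\le(1+o(1))n\Lambda(\varepsilon_n)$. If $n\varepsilon_n\to\infty$, it achieves $(1-\eta)n\Lambda(\varepsilon_n)$ for every $\eta>0$.*

*Proof.* See Appendix A.

### A. Results on Statistic $U=X$

**Proposition 2.** *For every $G$, some sequence with $B_n=G$ and $\varepsilon_n\to0$ is $\delta$-covert for both $X$ and $Y$ and achieves $\Omega(\sqrt n)$. Conversely, a sequence with bounded rates that is $\delta$-covert for $X$ has $\varepsilon_n=O(n^{-1/2})$ and achieves only $O(\sqrt n)$.*

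*Proof.* See Appendix B.

Some restriction on the rates is needed because counts carry no time scale. For $\rho<1/2$, Bob could otherwise run a greatly accelerated copy of Willie's queue and finish all $n$ sessions before Willie's first arrival.

### B. Results on Statistic $U=Y$

**Theorem 1.** *Let $G$ have finite mean, and let $\varepsilon^*=\max(\mathcal E\cup\{0\})$.*

*(a) For every $\delta>0$,*

$$C_Y=\Lambda(\varepsilon^*).$$

*If $\varepsilon^*>0$, the perfectly covert strategy $(\varepsilon^*,\nu_{\varepsilon^*})$ achieves $cn$ for every $c<C_Y$.*

*(b) If $\mathcal E=\emptyset$, the square-root law holds.*

*(c) Suppose that $\mathbb ES^2<\infty$. Then the square-root law holds if and only if $\mathcal E=\emptyset$. Whenever $\varepsilon^*=0$,*

$$K_Y=\frac{1}{1-\rho}\sqrt{\frac{2}{\inf_BI(B)}},\qquad I(B)\triangleq\int\Big(\frac{d(TB)}{dP}-1-\lambda y\Big)^2dP. \tag{7}$$

*The infimum is over laws on $(0,\infty)$, with $I(B)=\infty$ unless $TB\ll P$. It vanishes, so that $K_Y=\infty$, exactly when $0\in\mathcal E$.*

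*Proof.* Part (a) follows from Proposition 1. Items (i) and (iii) give achievability, and items (ii) and (iii) give the converse.

For (b), Proposition 2 gives $K_Y>0$. Take any $\delta$-covert sequence. Proposition 1(ii) forces $\varepsilon_n\to0$. By (6),

$$\frac{\varepsilon_n}{\lambda_n}(B_n-\nu_{\varepsilon_n})=G_n-\Phi_{-\varepsilon_n}(G)=\Phi_{-\lambda_n}(P_n)-\Phi_{-\lambda_n}(P).$$

Lemma 1 and Pinsker's inequality then give, for each $L$,

$$\varepsilon_n\|B_n-\nu_{\varepsilon_n}\|_L\le C\|P_n-P\|=O(n^{-1/2}).$$

Since $0\notin\mathcal E$, the measure $\nu_0$ gives negative mass to a subset of some $(0,L]$. As $B_n\ge0$, the norm on the left stays bounded away from zero for this $L$. Hence $\varepsilon_n=O(n^{-1/2})$, with an asymptotic constant depending only on $\lambda$, $G$ and $\delta$. Proposition 1(iii) now gives $K_Y<\infty$.

Part (c) is proved in Appendix C. ∎

The next theorem gives the sharp moment condition for $\mathcal E$ to be empty.

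**Theorem 2.** *Let $p\ge1$.*

*(a) If $\mathbb ES^p<\infty$ and $\rho>1/(p+1)$, then $\mathcal E=\emptyset$, and the square-root law holds.*

*(b) If $\lambda/\mu<1/(p+1)$, there is a law $G$ with mean $1/\mu$ and finite $p$-th moment for which $C_Y>0$. For this $G$, Bob can be perfectly covert with exponential job sizes.*

*Proof.* See Appendix D.

In particular, the square-root law holds for every $G$ when $\rho>1/2$, and at every load when all moments of $G$ are finite. We next show that it fails at low load for standard heavy-tailed laws.

**Definition 2.** A law $G$ with finite mean is *regular* if it has a positive density $g$ with the following two properties.

1. $g(x)\le Cg(y)$ whenever $1/4\le x/y\le4$.
2. $g$ extends holomorphically to a sector $|\arg z|<\theta_0$, on which $|g(z)|\le Cg(|z|)$.

Every density proportional to $y^{a-1}(1+y^c)^{-(a+\alpha)/c}$, with $a,c>0$ and $\alpha>1$, is regular. So are rescalings and finite mixtures of these. This covers the Pareto (Lomax), Burr, log-logistic and $F$ distributions with finite mean.

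**Lemma 2.** *Let $G$ be regular. Then*

$$u(y)\triangleq y\Big(\frac{(g*g)(y)}{2g(y)}-1\Big)$$

*is bounded, so $\kappa=\sup u<\infty$. For all small $|t|$, of either sign, $\Phi_t(G)$ is a probability law with density $g(y)\,(1+tu(y)+O(t^2))$, uniformly in $y>0$.*

*Proof.* See Appendix E.

**Theorem 3.** *Fix a regular law $G$, and let $\alpha=\sup\{p:\mathbb ES^p<\infty\}$. There is a critical load $\rho_c$ with*

$$0<\frac1{\mu\kappa}\le\rho_c\le\frac1{\alpha+1} \tag{8}$$

*and the following properties. For $\rho<\rho_c$, a perfectly covert Poisson strategy inserts $\Theta(n)$ jobs. For $\rho>\rho_c$, the square-root law holds.*

*If $g(y)=\alpha(1+y)^{-\alpha-1}$ with $1<\alpha\le3/2$, then $\rho_c=1/(\alpha+1)$.*

*Proof.* *Existence of the threshold:* A number $\varepsilon>0$ lies in $\mathcal E$ exactly when $\Phi_{-\varepsilon}(G)$ is a probability law that dominates $\frac{\lambda}{\lambda+\varepsilon}G$. This property persists when $\lambda$ decreases. Let $\lambda_c$ be the supremum of the rates $\lambda$ for which $\varepsilon^*>0$, and put $\rho_c=\lambda_c/\mu$. Theorem 1(a) proves the claim for $\rho<\rho_c$.

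By Lemma 2, $\nu_\varepsilon$ has total mass one and density $g\,(1-\lambda u+O(\varepsilon))$, uniformly in $y$. If $\lambda\kappa<1$, this density is positive for small $\varepsilon$. This gives the lower bound in (8), and Theorem 2(a) gives the upper bound.

If $\lambda>\lambda_c$, then $\varepsilon^*=0$ and $\lambda\kappa>1$. Hence $\mathcal E=\emptyset$, and Theorem 1(b) applies.

*The Pareto case:* Here $\mu=\alpha-1$. By (8), it suffices to show that $\kappa\le k\triangleq(\alpha+1)/(\alpha-1)$. Put

$$z=\frac1{y+2},\qquad q=z(1-z),\qquad J_a=\int_z^{1/2}(v(1-v))^{-a-1}dv.$$

Substituting $v=(1+x)z$ in $\frac12(g*g)(y)=\int_0^{y/2}g(x)g(y-x)\,dx$ gives

$$\frac{(g*g)(y)}{2g(y)}=\alpha(1-z)q^\alpha J_\alpha.$$

Integrating the derivative of $(1-2v)(v(1-v))^{-a}$ gives

$$aJ_a=(1-2z)q^{-a}+(4a-2)J_{a-1}.$$

For $a=\alpha-1\le1/2$ the last term is nonpositive, so $J_{\alpha-1}\le(1-2z)q^{1-\alpha}/(\alpha-1)$. Now take $a=\alpha$, and use $q\le z$ and $(4\alpha-2)/(\alpha-1)=3+k$. We obtain

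$$\frac{(g*g)(y)}{2g(y)}\le(1-z)(1-2z)(1+3z+kz)\le1-7z^2+6z^3+kz\le1+kz.$$

Hence $u(y)\le ky/(y+2)<k$. ∎

Finally, we remove the Poisson assumption from the converse. A *blind strategy* is any locally finite random collection of arrival times and job sizes that is independent of Willie's traffic. Such a strategy can split one job into a batch of many without changing any duration. We therefore measure it by the total service time $V(n)$ that Bob receives in the first $n$ sessions. For a perfectly covert Poisson strategy of positive rate, $V(n)=\Theta(n)$ by the law of large numbers.

**Theorem 4.** *Suppose that $\mathbb ES^p<\infty$ for some $p>1$ with $\rho>1/(p+1)$. Let $M(n)=\omega(n^{1/\min(p,2)})$. There is a test based on $Y_1,\dots,Y_n$ whose false-alarm probability tends to zero and for which*

$$\sup_{\text{blind strategies}}\ \Pr\nolimits_1\big(\text{decide }H_0,\ V(n)\ge M(n)\big)\to0.$$

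*Proof.* See Appendix F.

For the Pareto laws of Theorem 3, the load $1/(\alpha+1)$ thus separates linear from sublinear covert service among all blind strategies.

## IV. Discussion

The threshold has a simple interpretation. For a regularly varying service tail of index $\alpha$, we have $\Pr(Y>y)\sim(1-\rho)^{-\alpha-1}\Pr(S>y)$ [13]. Bob's stream has two opposite effects on this tail.

- It dilutes Willie's large jobs by the factor $1+\varepsilon/\lambda$.
- It raises the load. If the mean duration is to stay unchanged, $1-\rho$ must be divided by $1+\varepsilon/\mu$.

Willie's large jobs alone therefore produce a tail equal to the innocent one multiplied by

$$\frac{(1+\varepsilon/\mu)^{\alpha+1}}{1+\varepsilon/\lambda}.$$

Bob can fill a deficit with large jobs of his own, but he cannot remove an excess. A deficit is possible exactly when $(\alpha+1)\rho<1$. For Pareto laws with $\alpha\le3/2$, Theorem 3 shows that the tail is the only obstruction, and the whole distribution can then be matched.

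For exponential $G$, restricting (7) to $B=G$ recovers the constant of [6], since $I(G)/\lambda^2$ is the Fisher information of $Y$ about the arrival rate. In that model the two statistics differ only in their constants. Proposition 2 and Theorem 3 show that, at bounded insertion rates, they can differ in order: $\sqrt n$ against $n$.

This comparison does not come from data processing. The argument in [6, Sec. IV] takes the law of $Y$ given $X=k$ to be independent of the arrival rate. By (1), in the $M/M/1$ queue that law is Erlang with shape $2k-1$ and rate $\lambda+\mu$, so we have not used the argument.

The linear regime relies on Willie seeing only the durations. Under a Poisson strategy the idle periods are exponential with rate $\lambda+\varepsilon$, so reporting them as well would force $\varepsilon_n=O(n^{-1/2})$.

## V. Conclusion and Future Work

We characterized the covert capacity of Poisson insertion with chosen job sizes when Willie observes the busy-period durations of an $M/G/1$ queue. For regular power-law service times at low load, the durations can be exactly innocent while Bob takes a fixed fraction of the server. Under a finite $p$-th moment, a load above $1/(p+1)$ prevents this, and that threshold cannot be lowered.

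We have not determined the order of the throughput when $\mathcal E=\{0\}$, or the exact critical load for Pareto indices above $3/2$. It is also open whether non-Poisson blind strategies can obtain linear service when $\rho_c<\rho<1/(\alpha+1)$.

## Appendix A: Proofs of Lemma 1 and Proposition 1

*Lemma 1.* The restriction of $\Phi_t(F)$ to $(0,L]$ depends only on the restriction of $F$. For complex $t$ and $F$, the $k$-th term of (2) has norm at most $e^{|t|L}(|t|L)^{k-1}\|F\|_L^k/k!$. The series therefore converges uniformly on bounded sets, which gives analyticity and the Lipschitz property.

Let $s,t\ge0$ be small, and put $F_1=\Phi_t(F)$ and $F_2=\Phi_s(F_1)$. Applying Kendall's equation twice gives

$$\hat F_2(\xi)=\hat F_1\big(\xi+s(1-\hat F_2(\xi))\big)=\hat F\big(\xi+(s+t)(1-\hat F_2(\xi))\big).$$

Hence $F_2=\Phi_{s+t}(F)$. On each $(0,L]$, both sides of (6) are entire in $(s,t)$, so (6) holds for all $s$ and $t$. ∎

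*Proposition 1(i).* By (6), $\Phi_{\lambda+\varepsilon}(G')=P$ if and only if $G'=\Phi_{-\varepsilon}(G)$, that is, $B=\nu_\varepsilon$. It remains to check stability when $\varepsilon\in\mathcal E$. In that case $G'$ is a probability law and $G=\Phi_\varepsilon(G')$. Taking means in (3) shows that

$$\int y\,G'(dy)=\frac1{\mu+\varepsilon}. \tag{9}$$

The total load is thus $(\lambda+\varepsilon)/(\mu+\varepsilon)<1$.

*(ii).* Pinsker's inequality gives $\|P_n-P\|\to0$. Choose $s_n>0$ with $s_n+\lambda_n(1-\hat P_n(s_n))=1$. Kendall's equation gives $\hat P_n(s_n)=\hat G_n(1)$. By stability and $\lambda_nG_n\ge\lambda G$,

$$s_n=1-\lambda_n(1-\hat G_n(1))\ge\lambda_n\int(e^{-y}-1+y)\,dG_n\ge\lambda\,\mathbb E[e^{-S}-1+S]\triangleq s_0>0.$$

So $\lambda_n\le1/(1-\hat P_n(s_0))$, which is bounded.

Suppose that $\varepsilon_n\to\varepsilon>0$ along a subsequence. By Lemma 1, $G_n=\Phi_{-\lambda_n}(P_n)\to\Phi_{-\varepsilon}(G)$ in every $\|\cdot\|_L$, and hence $B_n\to\nu_\varepsilon$. The laws $B_n$ are tight because their means are below $1/\varepsilon_n$. Thus $\nu_\varepsilon$ is a probability measure. Applying these conclusions to sequences of perfectly covert strategies gives compactness.

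*(iii).* The $n$-th session ends at a time $\tau_n$ equal to $\sum_{i\le n}Y_i$ plus $n$ independent $\mathrm{Exp}(\lambda_n)$ idle periods. The variable $N_b(n)$ counts Bob's arrivals in $[0,\tau_n]$. Put $t_n=n(m+1/\lambda_n)$, so that $\varepsilon_nt_n=n\Lambda(\varepsilon_n)$.

Since $\|P_n-P\|\to0$, Chebyshev's inequality for truncated durations gives $\Pr_1(\tau_n\ge(1-\eta/2)t_n)\to1$. Poisson concentration then proves the second claim.

For the first claim, data processing gives $nD_{\rm KL}\ge-\Pr_0(A_n)\log\Pr_1(A_n)-\log2$ for any observable event $A_n$. Consequently, under the covertness constraint,

$$\Pr\nolimits_0(A_n)\to1\quad\Longrightarrow\quad\liminf\Pr\nolimits_1(A_n)>0. \tag{10}$$

Take $A_n=\{\sum Y_i\le(1+\eta)nm\}$. With probability bounded away from zero, $\tau_n\le(1+\eta)t_n$. On that event, $N_b(n)$ is at most a Poisson variable of mean $(1+\eta)n\Lambda(\varepsilon_n)$. An achieved $M(n)\to\infty$ must therefore be eventually below $(1+2\eta)n\Lambda(\varepsilon_n)$. ∎

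## Appendix B: Proof of Proposition 2

*Achievability:* Take $B=G$. By (1), the divergence between the two laws of $(X,Y)$ is

$$\varepsilon m-\lambda m\log(1+\varepsilon/\lambda)\le\frac{m\varepsilon^2}{2\lambda}.$$

So $\varepsilon_n=\sqrt{2\lambda\delta/(nm)}$ is $\delta$-covert for both statistics. The number of sessions opened by Bob's jobs is binomial with mean $n\varepsilon_n/\lambda_n=\Theta(\sqrt n)$.

*Converse:* Put $w(v)=1-\hat G(\lambda v)$ and $w_n(v)=1-\hat G_n(\lambda_nv)$. By stability, both are 1-Lipschitz. The generating function $\psi$ of $X$ satisfies the branching equation $w(1-\psi(z))=1-\psi(z)/z$. The same equation links $w_n$ to the generating function $\psi_n$ under $H_1$. Pinsker's inequality gives $\psi_n-\psi=O(n^{-1/2})$. Hence $w_n(v)-w(v)=O(n^{-1/2})$ for each fixed $v\in(0,1)$.

Let $W(v)=w(v)/v$ and $a_n=\lambda_n/\lambda$. Then $W'<0$, and as $v\to0$ we have $W(v)\to\rho$ and $vW'(v)=w'(v)-W(v)\to0$. By (5),

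$$\frac{w_n(v)}v-W(a_nv)=\frac{\varepsilon_n}{\lambda_n}\cdot\frac{1-\hat B_n(\lambda_nv)}{v},$$

which is nonincreasing in $v$. Thus, for each fixed $v<1/2$,

$$W(1/2)-W(a_n/2)\le W(v)-W(a_nv)+O(n^{-1/2}). \tag{11}$$

If $a>1$ were a limit point of $a_n$, letting $n\to\infty$ and then $v\to0$ would give $W(1/2)\le W(a/2)$, which is false. Since $a_n$ is bounded, $a_n\to1$.

Now fix $v$ with $|vW'(v)|<|W'(1/2)|/2$. Expanding (11) at $a_n=1$ gives $a_n-1=O(n^{-1/2})$.

By (10), $\sum X_i\le2n/(1-\rho)$ with probability bounded away from zero. The number of Bob's jobs among that many arrivals is binomial with mean $O(\sqrt n)$. Hence only $O(\sqrt n)$ is achieved. ∎

## Appendix C: Proof of Theorem 1(c)

Let $P'=\Phi_{\lambda+\varepsilon}(G')$. Expanding $(\lambda G+\varepsilon B)^{*k}$ in (2) gives

$$(\lambda+\varepsilon)P'=e^{-\varepsilon y}\Big[\lambda P+\varepsilon\,TB+\frac{\varepsilon^2y}{2}\,T(B*B)+\cdots\Big]. \tag{12}$$

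The omitted terms are nonnegative when $B\ge0$. Uniformly over signed $B$ with $\|B\|_L$ bounded, it follows that

$$P'-P=\frac\varepsilon\lambda\big[TB-(1+\lambda y)P\big]+O(\varepsilon^2)\quad\text{in }\|\cdot\|_L. \tag{13}$$

For $B=\nu_\varepsilon$ the left side vanishes. Letting $\varepsilon\to0$ gives $T\nu_0=(1+\lambda y)P$, so $I(\nu_0)=0$ if $0\in\mathcal E$. In view of parts (a) and (b), it remains only to prove (7) when $\varepsilon^*=0$.

### A. Proof of Achievability

Fix $B$ with $I(B)<\infty$, and let $r=d(TB)/dP$. Since $\mathbb EY^2<\infty$, we have $r\in L^2(P)$. Hence $\mathbb E[Yr]<\infty$, and (4) shows that $B$ has finite mean. The queue is therefore stable for small $\varepsilon$.

We have $B\ll TB\ll P$, and $P$ has the same null sets as $\sum_{k\ge1}G^{*k}$. Hence $T(B*B)\ll P$. Let $r_2$ be the density of $\frac y2T(B*B)$ with respect to $P$. By (4),

$$\mathbb Er=1+\lambda m,\qquad\mathbb Er_2=\mathbb E[Yr]-\frac\lambda2\mathbb EY^2. \tag{14}$$

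Put $z=(\varepsilon r+\varepsilon^2r_2)/\lambda$. Dropping the omitted terms of (12) gives

$$D_{\rm KL}(P\|P')\le\varepsilon m+\log(1+\varepsilon/\lambda)-\mathbb Ez+\mathbb E[z-\log(1+z)].$$

The quantity $\varepsilon^{-2}(z-\log(1+z))$ tends to $r^2/(2\lambda^2)$ and is at most $r^2/(2\lambda^2)+r_2/\lambda$. Dominated convergence and (14) yield

$$D_{\rm KL}(P\|P')\le\frac{\varepsilon^2}{2\lambda^2}\big(\mathbb E(r-\lambda Y)^2-1\big)+o(\varepsilon^2)=\frac{\varepsilon^2I(B)}{2\lambda^2}+o(\varepsilon^2).$$

So $\varepsilon_n=a/\sqrt n$ is $\delta$-covert whenever $a^2I(B)\le2\lambda^2\delta$. Since $\Lambda(\varepsilon)\sim\varepsilon/(\lambda(1-\rho))$, Proposition 1(iii) gives the lower bound in (7).

### B. Proof of Converse

Take a $\delta$-covert sequence. Since $\varepsilon^*=0$, we have $\varepsilon_n\to0$. Suppose that $\sqrt n\,\varepsilon_n\ge a>0$ along a subsequence. By Proposition 1(iii), it suffices to find a law $B$ with $a^2I(B)\le2\lambda^2\delta$.

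Let $\ell_n$ be the density of the absolutely continuous part of $P_n$ with respect to $P$, and let $\sigma_n$ be the mass of its singular part. Then

$$D_{\rm KL}(P\|P_n)=\sigma_n+\mathbb E[\ell_n-1-\log\ell_n]\le(\delta/a^2+o(1))\,\varepsilon_n^2.$$

Define

$$s_n=\varepsilon_n^{-1}(\ell_n-1)\,\mathbf 1\{|\ell_n-1|\le\sqrt{\varepsilon_n}\}.$$

Taylor expansion gives $\limsup\mathbb Es_n^2\le2\delta/a^2$. When $|\ell-1|>\sqrt{\varepsilon_n}$, we have $|\ell-1|\le C\varepsilon_n^{-1/2}(\ell-1-\log\ell)$. Therefore

$$\|P_n-P-\varepsilon_ns_nP\|=o(\varepsilon_n).$$

Pass to a weak limit $s$ of $s_n$ in $L^2(P)$. It satisfies $\mathbb Es=0$ and $\mathbb Es^2\le2\delta/a^2$.

By (13), $TB_n=(1+\lambda y+\lambda s_n)P+o(1)$ in every $\|\cdot\|_L$. Mazur's lemma gives convex combinations of $\{s_k:k\ge n\}$ that converge to $s$ in norm. The same combinations $\tilde B_n$ of the $B_k$ are probability laws, and

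$$T\tilde B_n\to(1+\lambda y+\lambda s)P\quad\text{in every }\|\cdot\|_L.$$

By (2), $T$ is the derivative of $\Phi_\lambda$ at $G$. For laws $B$ and $B'$ with finite mean, apply the Lipschitz bound for $\Phi_{-\lambda}$ to $\Phi_\lambda((1-t)G+tB)$ and $\Phi_\lambda((1-t)G+tB')$. Dividing by $t$ and letting $t\to0$ gives

$$\|B-B'\|_L\le C\|TB-TB'\|_L.$$

Thus $\tilde B_n$ converges in every $\|\cdot\|_L$ to a measure $B\ge0$ with $TB=(1+\lambda y+\lambda s)P$. The right side has mass $1/(1-\rho)$, so $B$ is a probability law by (4). Finally, $I(B)=\lambda^2\mathbb Es^2\le2\lambda^2\delta/a^2$. ∎

## Appendix D: Proof of Theorem 2

Define

$$\theta_p(\varepsilon)\triangleq\frac{\lambda}{\lambda+\varepsilon}\Big(1+\frac\varepsilon\mu\Big)^p+\frac{\varepsilon}{\mu+\varepsilon}.$$

The sign of $\theta_p(\varepsilon)-1$ is that of $(1+\varepsilon/\mu)^{p+1}-(1+\varepsilon/\lambda)$. If $(p+1)\rho>1$, Bernoulli's inequality gives $\theta_p(\varepsilon)>1$ for all $\varepsilon>0$. If $(p+1)\rho<1$, then $\theta_p(\varepsilon)<1$ for small $\varepsilon>0$.

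### A. Proof of part (a)

Let $\varphi(y)=(y^p-L^p)_+$. This function is convex and superadditive. It satisfies $\varphi(ay)\ge a^p\varphi(y)$ for $a\ge1$, and $y\varphi'(y)\ge p\varphi(y)$. For i.i.d. positive $Z,Z'$ with finite $p$-th moment,

$$\mathbb E\big[Z(\varphi(Z+Z')-\varphi(Z))\big]\ge\big(p\,\mathbb EZ+\mathbb E[Z;Z\le L]\big)\,\mathbb E\varphi(Z). \tag{15}$$

Indeed, the increment of $\varphi$ is at least $Z'\varphi'(Z)$ when $Z>L$, and at least $\varphi(Z')$ when $Z\le L$.

Suppose that $0\in\mathcal E$. For every $x$,

$$0\le\nu_0((x,\infty))=\Pr(S>x)-\lambda\,\mathbb E[S;\ S\le x<S+S'].$$

Integrating against $\varphi'(x)\,dx$ gives

$$\mathbb E\varphi(S)\ge\lambda\,\mathbb E\big[S(\varphi(S+S')-\varphi(S))\big].$$

If $S$ is bounded, this fails for $L=\operatorname{ess\,sup}S$. Otherwise $0<\mathbb E\varphi(S)<\infty$ for every $L$. Applying (15) and letting $L\to\infty$ then gives $(p+1)\rho\le1$, a contradiction.

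Suppose next that $0<\varepsilon\in\mathcal E$. Then $G=\Phi_\varepsilon(G')$, so $S$ is unbounded. It has the representation (3), with arrival rate $\varepsilon$ and $R\sim G'$. Use Jensen's inequality given $R$ on $\{R>L\}$, and superadditivity on $\{R\le L\}$. This gives

$$\mathbb E\varphi(S)\ge(1+\varepsilon/\mu)^p\,\mathbb E\varphi(R)+\varepsilon\,\mathbb E[R;R\le L]\,\mathbb E\varphi(S).$$

By (5), $\mathbb E\varphi(R)\ge\frac\lambda{\lambda+\varepsilon}\mathbb E\varphi(S)$. Divide by $\mathbb E\varphi(S)$, let $L\to\infty$ and use (9). We obtain $\theta_p(\varepsilon)\le1$, again a contradiction.

### B. Proof of part (b)

By increasing $p$ slightly, we may assume $p>1$. Fix $\varepsilon>0$ with $\theta_p(\varepsilon)<1$, and let $B$ be exponential with mean $(1-\rho)/(\mu+\varepsilon)$.

For a law $F$ on $[0,\infty)$ with mean $1/\mu$, let $\Psi(F)$ be the law of

$$Z=R+\sum_{j=1}^NS_j,\qquad R\sim\frac{\lambda F+\varepsilon B}{\lambda+\varepsilon}.$$

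Here $N$ is Poisson with mean $\varepsilon R$ given $R$, and the $S_j\sim F$ are independent. We have $\mathbb ER=1/(\mu+\varepsilon)$, so $\Psi$ preserves the mean $1/\mu$.

Take two such laws at Wasserstein-1 distance $d$. Couple their summands optimally, couple the initial terms so that $\mathbb E|R-\tilde R|\le\lambda d/(\lambda+\varepsilon)$, and use one Poisson process for both sums. Then

$$\mathbb E|Z-\tilde Z|\le(1+\varepsilon/\mu)\,\mathbb E|R-\tilde R|+\varepsilon d\,\mathbb ER\le\theta_1(\varepsilon)\,d.$$

Since $\theta_1\le\theta_p<1$, the map $\Psi$ is a contraction. Its iterates $F_k$, started at the point mass at $1/\mu$, converge to a fixed point $G$ with mean $1/\mu$.

The fixed point satisfies $G(\{0\})=\frac\lambda{\lambda+\varepsilon}G(\{0\})$, so it has no atom at zero. Kendall's equation gives $G=\Phi_\varepsilon(G')$, with $G'$ as in (5). By (6), the strategy $(\varepsilon,B)$ is perfectly covert.

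It remains to bound the $p$-th moments $M_k$ of $F_k$. Take $F=F_k$ and put $A=\mathbb E[Z^p\mid R=x]$, which is finite by induction. Given $R=x$, the Mecke formula for a Poisson process gives

$$A=x\,\mathbb EZ^{p-1}+\varepsilon x\,\mathbb E[S_0(Z+S_0)^{p-1}],$$

where $S_0\sim F_k$ is independent of $Z$. Fix $\eta\in(0,1)$. We use $\mathbb EZ^{p-1}\le A^{1-1/p}$ and the inequality $(v+s)^{p-1}\le(1+\eta)v^{p-1}+C_\eta s^{p-1}$, in both orders. With $a=1+(1+\eta)\varepsilon/\mu$, this gives

$$A\le axA^{1-1/p}+C_\eta\varepsilon xM_k,\qquad A\le C'_\eta xA^{1-1/p}+(1+\eta)\varepsilon xM_k.$$

By Young's inequality, the first bound implies $A\le(ax)^p+pC_\eta\varepsilon xM_k$. For $x\le L$, the second implies $A\le\frac{1+\eta}{1-\eta}\varepsilon xM_k+C_{\eta,L}$. Use the first for $R>L$ and the second for $R\le L$ to get

$$M_{k+1}\le\Big[\frac{\lambda a^p}{\lambda+\varepsilon}+\frac{1+\eta}{1-\eta}\cdot\frac{\varepsilon}{\mu+\varepsilon}+pC_\eta\varepsilon\,\mathbb E[R;R>L]\Big]M_k+C'_{\eta,L}.$$

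The $F_k$ are uniformly integrable, because they converge in Wasserstein-1 distance. Choosing $\eta$ small and then $L$ large bounds the bracket by a constant below one, uniformly in $k$. Thus $\sup_kM_k<\infty$, and Fatou's lemma shows that $G$ has a finite $p$-th moment. ∎

## Appendix E: Proof of Lemma 2

Differentiating (6) at $s=0$ shows that the density $g_t$ of $\Phi_t(G)$ satisfies

$$\partial_tg_t=\frac y2\,g_t*g_t-y\,g_t$$

in every $L^1(0,L)$. Its Taylor coefficients in $t$ are therefore determined by $f_0=g$ and

$$(k+1)f_{k+1}=\frac y2\sum_{i+j=k}f_i*f_j-yf_k. \tag{16}$$

We show that $|f_k|\le C^{k+1}g$. The method is the shrinking-domain argument of the abstract Cauchy–Kovalevskaya theorem [14].

Assume $\theta_0\le1$. For $f$ holomorphic on the sector $|\arg z|<\theta$, let $|f|_\theta$ be the supremum of $|f(z)|/g(|z|)$ over that sector. Define

$$Q(f,h)(z)=z^2\int_0^{1/2}f(vz)\big[h((1-v)z)-h(z)\big]dv-z^2h(z)\int_{1/2}^\infty f(vz)\,dv.$$

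If $|f|_\theta$ and $|h|_\theta$ are finite, Definition 2 shows that the integrals converge locally uniformly. Hence $Q(f,h)$ is holomorphic.

Let $|\arg z|<\theta'<\theta\le\theta_0$, and let $\zeta$ lie on the segment $[z/2,z]$. The disc about $\zeta$ of radius $|\zeta|(\theta-\theta')/4$ lies in the larger sector. The moduli of its points are within a factor four of $|z|$. Cauchy's estimate gives

$$|h'(\zeta)|\le\frac{C|h|_\theta\,g(|z|)}{|z|(\theta-\theta')}.$$

It follows that

$$\frac{|Q(f,h)(z)|}{g(|z|)}\le|f|_\theta|h|_\theta\Big[\frac{C}{\theta-\theta'}\int_0^{|z|/2}xg(x)\,dx+|z|\Pr(S>|z|/2)\Big].$$

Since $G$ has finite mean,

$$|Q(f,h)|_{\theta'}\le\frac{C_0|f|_\theta|h|_\theta}{\theta-\theta'}. \tag{17}$$

Define holomorphic functions by $f_0=g$ and $(k+1)f_{k+1}=\sum_{i+j=k}Q(f_i,f_j)$. By (17), each is bounded by a multiple of $g$ on the positive axis. On that axis,

$$\sum_{i+j=k}Q(f_i,f_j)=\sum_{i+j=k}\Big[\frac y2\,f_i*f_j-yf_j\int_0^\infty f_i\Big].$$

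The right side integrates to zero, by symmetry in $i$ and $j$. Hence $\int f_k=0$ for $k\ge1$, and this recursion agrees with (16).

We claim that $|f_k|_\theta\le a_k(\theta_0-\theta)^{-k}$ for all $0<\theta<\theta_0$, where

$$a_0=|g|_{\theta_0},\qquad a_{k+1}=2eC_0\sum_{i+j=k}a_ia_j.$$

For the induction step, put $d=\theta_0-\theta'$ and apply (17) with $\theta=\theta'+d/(k+2)$. This gives

$$|f_{k+1}|_{\theta'}\le C_0\,\frac{k+2}{k+1}\Big(1+\frac1{k+1}\Big)^kd^{-k-1}\sum_{i+j=k}a_ia_j\le a_{k+1}d^{-k-1}.$$

The $a_k$ obey the Catalan recursion, so $a_k\le a_0(8eC_0a_0)^k$. Taking $\theta=\theta_0/2$ proves $|f_k|\le C^{k+1}g$ on $(0,\infty)$.

In particular, $u=f_1/g$ is bounded. For small $|t|$, we obtain $g_t=\sum_kt^kf_k=g\,(1+tu+O(t^2))$ uniformly in $y$. This function is positive and integrates to one. ∎

## Appendix F: Proof of Theorem 4

### A. The test

For a nondecreasing convex $\varphi$ with $\varphi(0)=0$ and right derivative $\varphi'$, define

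$$\gamma(x)=\varphi'(x)+\lambda\,\mathbb E[\varphi(x+Y)-\varphi(x)-\varphi(Y)],\qquad\Gamma=\lambda(1-\rho)\,\mathbb E[Y\gamma(Y)].$$

For $\varphi(y)=(y^p-L^p)_+$, inequality (15) and the identity $1+\lambda m=1/(1-\rho)$ give

$$\Gamma\ge\big(\lambda p-\lambda^2(1-\rho)\mathbb E[Y;Y>L]\big)\,\mathbb E\varphi(Y).$$

The condition $(p+1)\rho>1$ is equivalent to $\lambda p>1/m$. Hence $\Gamma>\mathbb E\varphi(Y)/m$ for large $L$.

This $\varphi$ is a positive mixture of the functions $(y-t)_+$ with $t\ge L$, and both sides of the last inequality are linear in $\varphi$. By Tonelli's theorem, the inequality also holds for $\varphi(y)=(y-t)_+$ with some $t>0$. Fix this new $\varphi$, and write

$$c=\mathbb E\varphi(Y)/m,\qquad\Gamma=c+4\eta,\qquad\eta>0.$$

Now $0\le\varphi(x+y)-\varphi(x)-\varphi(y)\le t$. The function $\gamma$ is nondecreasing, vanishes at zero, and is constant on $[t,\infty)$. Moreover, $\Gamma\le\rho\gamma(t)\le\gamma(t)$.

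Put $f(y)=\varphi(y)-cy$ and $M=M(n)$. Willie decides $H_0$ if and only if all $n$ sessions end and

$$\sum_{i\le n}Y_i\le2nm,\qquad\sum_{i\le n}f(Y_i)\le\eta M.$$

Let $q=\min(p,2)$. For i.i.d. $Y_j^0\sim P$, the variables $f(Y^0_j)$ are centered. The von Bahr–Esseen inequality [15] bounds the $q$-th absolute moment of a sum of $k$ of them by $2k\,\mathbb E|f(Y)|^q$. By Doob's maximal inequality,

$$\frac1M\max_{k\le3n}\Big|\sum_{j\le k}f(Y_j^0)\Big|\to0\quad\text{in probability}. \tag{18}$$

Together with the law of large numbers, this shows that the false-alarm probability vanishes.

### B. A decomposition under $H_1$

Condition on Bob's jobs, which makes them deterministic. No constant below depends on them. Session durations do not depend on the order of service. We may therefore give Willie preemptive priority and serve Bob's jobs in order of arrival. Willie's jobs then form their own i.i.d. busy periods $Y_j^0\sim P$.

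Let $v$ range up to Bob's total work. Let $A(v)$ be the age of the current session when Bob's cumulative service first reaches $v$. Define the nondecreasing process

$$D(v)=\int_0^v\varphi'(A(s))\,ds+\sum\big[\varphi(A(s)+y)-\varphi(A(s))-\varphi(y)\big].$$

The sum is over Willie's busy periods that interrupt Bob at a cumulative service $s\le v$, with $y$ denoting the length of the interruption.

Suppose that the first $n$ sessions contain $J$ of Willie's busy periods. Following the increments of $\varphi$ along each session gives

$$\sum_{i\le n}f(Y_i)=\sum_{j\le J}f(Y_j^0)+D(V(n))-cV(n). \tag{19}$$

Consider the clock that runs only when no job of Willie's is present. On this clock, his busy periods form a Poisson process of rate $\lambda$ with i.i.d. marks of law $P$. The age of the session and the indicator that Bob is in service are predictable. The compensation formula therefore gives

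$$\mathbb E\Big(D(v)-\int_0^v\gamma(A(s))\,ds\Big)^2\le\lambda t^2v. \tag{20}$$

### C. A lower bound on $D$

Let $u(s)$ be the arrival time of the job containing Bob's $s$-th unit of work. This function is deterministic and nondecreasing. Let $Y^0(u)$ be the length of Willie's busy period containing the time $u$, or zero if there is none. A job of Bob's must wait for that period to end, so $A(s)\ge Y^0(u(s))$.

Call $s$ *crowded* if $s>2t$ and $u(s-2t)\ge u(s)-t$. At time $u(s)$, at least $t$ of the work in $(s-2t,s]$ is then unserved. Hence $A(s)\ge t$ and $\gamma(A(s))\ge\Gamma$.

Let $\sigma$ be the image under $u$ of Lebesgue measure on the uncrowded points of $(0,v]$. It has total mass at most $v$, and it gives mass at most $2t$ to any interval of length $t$. With $\xi(u)=\gamma(Y^0(u))$, we have

$$\int_0^v\gamma(A(s))\,ds\ge\Gamma v+\int(\xi-\Gamma)\,d\sigma. \tag{21}$$

The variable $\xi(u)$ is bounded and depends only on the busy indicator of Willie's queue on $[u-t,u+t]$. In the stationary version of that queue its mean is $\Gamma$, because busy periods start at rate $\lambda(1-\rho)$.

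Drive the stationary queue and a queue started empty at time $w$ by the same input after $w$. By monotonicity of the workload, they agree once the stationary queue has emptied. This takes longer than $x$ with probability

$$\lambda(1-\rho)\,\mathbb E(Y-x)_+\le C(1+x)^{-a},\qquad a=\min(p-1,1/2).$$

Taking $w=0$ gives $|\mathbb E\xi(u)-\Gamma|\le C(1+u)^{-a}$. The queue restarted at $w=u+t$ is independent of $\xi(u)$, and it agrees with Willie's actual queue once the stationary one has emptied. Hence

$$|\operatorname{Cov}(\xi(u),\xi(u'))|\le C(1+|u-u'|)^{-a}.$$

For $v\ge1$, the two mass bounds on $\sigma$ give $\sup_u\int(1+|u-u'|)^{-a}\sigma(du')\le Cv^{1-a}$. The last integral in (21) therefore has second moment at most $Cv^{2-a}$. By (20), (21) and Chebyshev's inequality,

$$\Pr\big(D(v)<(c+3\eta)v\big)\le Cv^{-a}.$$

Apply this at $v=Mb^k$ for $k\ge0$, where $b=(c+3\eta)/(c+2\eta)$. Since $D$ is nondecreasing, with probability at least $1-CM^{-a}$ we have

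$$D(v)\ge(c+2\eta)v\quad\text{for all }v\ge M\text{ up to Bob's total work}. \tag{22}$$

Finally, suppose that Willie decides $H_0$ and $V(n)\ge M$. Then $\sum_{j\le J}Y_j^0\le2nm$, so $J\le3n$ except on an event of vanishing probability. By (18), (19) and (22), outside another such event,

$$\sum_{i\le n}f(Y_i)\ge2\eta M-\frac{\eta M}{2}>\eta M.$$

This contradicts his decision. All the probability bounds are uniform over Bob's jobs, which proves the theorem. ∎

## References

[1] B. A. Bash, D. Goeckel, and D. Towsley, "Limits of reliable communication with low probability of detection on AWGN channels," *IEEE J. Sel. Areas Commun.*, vol. 31, 2013.

[2] L. Wang, G. W. Wornell, and L. Zheng, "Fundamental limits of communication with low probability of detection," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[3] R. Soltani, D. Goeckel, D. Towsley, and A. Houmansadr, "Fundamental limits of covert packet insertion," *IEEE Trans. Commun.*, vol. 68, 2020; arXiv:1903.11640.

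[4] B. Jiang, P. Nain, and D. Towsley, "Covert cycle stealing in a single FIFO server," *ACM Trans. Model. Perform. Eval. Comput. Syst.*, vol. 6, 2021; arXiv:2003.05135.

[5] A. Yardi and T. Bodas, "A covert queueing problem with busy period statistic," *IEEE Commun. Lett.*, vol. 25, 2021.

[6] A. V. S. S. Sahithi, A. Yardi, and J. Ravi, "Fundamental limits of covert queueing under busy-period observations," arXiv:2610.13911, 2026.

[7] L. Takács, *Combinatorial Methods in the Theory of Stochastic Processes*. Wiley, 1967.

[8] D. P. Gaver, "A waiting line with interrupted service, including priorities," *J. Roy. Statist. Soc. B*, vol. 24, 1962.

[9] J. Abate and W. Whitt, "An operational calculus for probability distributions via Laplace transforms," *Adv. Appl. Probab.*, vol. 28, 1996.

[10] N. H. Bingham and S. M. Pitts, "Nonparametric inference from M/G/1 busy periods," *Stochastic Models*, vol. 15, 1999.

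[11] J. Bertoin, "Eternal solutions to Smoluchowski's coagulation equation with additive kernel and their probabilistic interpretations," *Ann. Appl. Probab.*, vol. 12, 2002.

[12] A. Gut, *Stopped Random Walks*, 2nd ed. Springer, 2009.

[13] A. De Meyer and J. L. Teugels, "On the asymptotic behaviour of the distributions of the busy period and service time in M/G/1," *J. Appl. Probab.*, vol. 17, 1980.

[14] L. Nirenberg, "An abstract form of the nonlinear Cauchy–Kowalewski theorem," *J. Differential Geom.*, vol. 6, 1972.

[15] B. von Bahr and C.-G. Esseen, "Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$," *Ann. Math. Statist.*, vol. 36, 1965.
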